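\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{tcolorbox}
\usepackage{url,hyperref}

\newcommand{\eps}{\epsilon}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\title{Almost Instance Optimal Non-Adaptive Sum Estimation\\ Using Markov Chain Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sum estimation when weighted samples are produced by a Markov chain. An independent weighted sample costs $\tau$, and one step of the chain from any earlier sample costs $1$. Let $\rho$ be the probability that two independent stationary walks of length $\tau$ share an element. For fixed accuracy $\eps<1/3$ and fixed confidence, we show that the non-adaptive complexity of every instance is $\tau/\sqrt{\rho}$, up to a factor $\tau^{o(1)}$. A single algorithm attains this bound, and no non-adaptive algorithm that is correct on all chains does better on any instance. We assume neither reversibility nor mixing. An adaptive algorithm attains $O(\tau/\sqrt\rho)$. Both algorithms let walks fork, and we show that forbidding forks can cost a factor $\Omega(\sqrt\tau)$. We also show that no algorithm is instance optimal among all adaptive algorithms.
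\end{abstract}

\section{Introduction}

Consider a finite set $A$ of unknown size $n$ with positive weights $w(a)$. Write $W=\sum_{a\in A}w(a)$ and $p(a)=w(a)/W$. In the sum estimation problem we see samples from $p$ along with their weights, and we want an \emph{$(\eps,\delta)$-estimate} of $W$, that is, a value that lies in $(1\pm\eps)W$ with probability at least $1-\delta$. Bhattacharya, Mondal and Pradhan \cite{BMP} studied this problem instance by instance. They gave an algorithm that uses $O((\eps^{-2}+\ln\frac{1}{\norm p_2})/\norm p_2)$ independent samples for constant $\delta$. They also proved a lower bound of $\Omega(1/(\eps\norm p_2))$ for instances with a constant number of weight classes, each of size at least $1/\eps^2$. Their results say that estimating $W$ takes about as long as seeing one collision.

Weighted samples are usually generated by a Markov chain, such as a Metropolis chain or a random walk on a graph. Then $W$ is a partition function, or twice the number of edges. Independent samples are expensive in this setting, while correlated ones are cheap. The norm $\norm p_2$ says nothing about how useful the cheap samples are. We use the following model.

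\begin{defn}(Markov chain sampling)
An instance is a triple $(A,w,P)$, where $P$ is a transition matrix on $A$ with $pP=p$. Each query creates a \emph{node} that holds an element of $A$, called its state.
\begin{itemize}
\item A \emph{fresh} query creates a node with an independent state from $p$. Its cost is a known integer $\tau\ge1$.
\item A \emph{step} query at an earlier node with state $a$ creates a child of that node, with state drawn from $P(a,\cdot)$. Its cost is $1$.
\end{itemize}
The algorithm sees the weights of the states, and sees which nodes have equal states. It is an \emph{$(\eps,\delta)$-estimator} if it returns an $(\eps,\delta)$-estimate of $W$ on every instance.
\end{defn}

The nodes form a forest. An algorithm is \emph{non-adaptive} if its sequence of queries depends only on its own random bits. It may still use the answers to decide when to stop. An algorithm is \emph{fork-free} if every node gets at most one child. One can think of $\tau$ as the burn-in time of the chain. Independent sampling is the case in which $\tau=1$ and every row of $P$ equals $p$.

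\begin{tcolorbox}[colback=black!5!white,colframe=cyan!50!black,title=Sum Estimation from a Markov chain]
Which quantity replaces $1/\norm p_2$ for an arbitrary chain? Can one algorithm attain it without knowing anything about the chain?
\end{tcolorbox}

A \emph{run} is a walk $X=(X_1,\dots,X_\tau)$ of the chain with $X_1\sim p$. Two runs \emph{meet} if they share a state, possibly at different times. For $S\subseteq A$, let $h(S)$ be the probability that a run visits $S$. We write $h(X)$ when $S$ is the set of states of $X$. Our answer is in terms of
\[
\rho=\Pr[\text{two independent runs meet}]=\EE[h(X)].
\]
For $\tau=1$ we have $\rho=\norm p_2^2$. Our main result is the following pair of bounds.

\begin{thm}(Non-adaptive upper bound)\label{thm:main}
For all $\eps,\delta\in(0,1)$ there is a non-adaptive $(\eps,\delta)$-estimator whose expected cost on every instance is at most
\[
F(\tau)\cdot\frac{\tau}{\sqrt\rho}\cdot\frac{\ln(2/\delta)}{\eps^2}.
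\]
The factor $F(\tau)$ depends only on $\tau$, and $F(\tau)=\exp(O(\sqrt{\log\tau\log\log\tau}))=\tau^{o(1)}$.
\end{thm}

\begin{thm}(Lower bound on every instance)\label{thm:lb}
Let $\eps<1/3$ and $\delta\le1/3$. Every non-adaptive $(\eps,\delta)$-estimator has expected cost $\Omega(\tau\sqrt{\ln(1/\delta)/\rho})$ on every instance.
\end{thm}

Theorem \ref{thm:lb} applies even to an estimator designed for one particular instance. So for fixed $\eps<1/3$ and $\delta\le 1/3$, our algorithm is instance optimal among non-adaptive estimators up to a factor $O(F(\tau))$. Adaptive queries remove this factor from the upper bound.

\begin{thm}(Adaptive upper bound)\label{thm:adaptive}
Let $\chi=\EE[h(X)^2]/\rho^2$. For all $\eps,\delta\in(0,1)$ there is an adaptive $(\eps,\delta)$-estimator whose expected cost on every instance is
\[
O\left(\frac{\tau}{\eps}\sqrt{\frac{\ln(2/\delta)}{\rho}}+\frac{\tau\chi\ln(2/\delta)}{\eps^2}\right)
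=O\left(\frac{\tau}{\sqrt\rho}\cdot\frac{\ln(2/\delta)}{\eps^2}\right).
\]
\end{thm}

For $\tau=1$, this removes the additive logarithmic term from the bound of \cite{BMP}. For larger $\tau$, let the \emph{intersection time} $t_\cap$ be the least $t$ such that two independent stationary walks with $t$ states meet with probability at least $1/2$. Cutting these walks into runs gives $1/2\le\lceil t_\cap/\tau\rceil^2\rho$. Also $\rho\ge\norm p_2^2$. Hence
\begin{equation}\label{eq:compare}
\frac{\tau}{\sqrt\rho}\le\min\left\{\frac{\tau}{\norm p_2},\ \sqrt2\,(\tau+t_\cap)\right\}.
\end{equation}
Fresh queries can be simulated when a bound on the mixing time is known.

\begin{cor}\label{cor:mix}
Suppose we have one starting state, step queries, and an integer upper bound $\tau$ on the total variation mixing time of $P$. Let $M=1/(\eps^2\sqrt\rho)$. There is an adaptive algorithm that, with probability at least $2/3$, stops within $O(\tau M\log(2M))$ steps and returns a value in $(1\pm\eps)W$.
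\end{cor}

By \eqref{eq:compare}, this is $\tilde O(\tau+t_\cap)$ steps for constant $\eps$. The bound of Bressan, Peserico and Pretto \cite{BPP}, who use the same step queries, is $\tilde O(\tau/\norm p_2)$. For the lazy walk on a torus with $n$ vertices and fixed dimension $d\ge5$, the two bounds are $\tilde O(n^{1/2})$ and $\tilde O(n^{1/2+2/d})$; see \cite[Remark 1.7]{PSSS}.

Our last two results explain why we consider non-adaptive algorithms with forks. Without forks the bound cannot be attained. With full adaptivity no instance optimal algorithm exists.

\begin{thm}(Forks are needed)\label{thm:forks}
For every $\tau$ and every sufficiently large multiple $n$ of $4$, there is an instance with $n$ elements and $\tau/\sqrt\rho=O(\sqrt n)$ on which every fork-free $(1/4,1/3)$-estimator, adaptive or not, has expected cost $\Omega(\sqrt{\tau n})$.
\end{thm}

\begin{thm}(No adaptive instance optimality)\label{thm:noopt}
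Let $\tau=1$. For every sufficiently large power of two $n$, there is a family of instances with $n$ elements with the following properties. For each instance in the family, some adaptive $(1/4,1/3)$-estimator has expected cost $O(\log^5n)$ on it. Every $(1/4,1/3)$-estimator has expected cost $\Omega(\sqrt n)$ on some instance in the family.
\end{thm}

\section{Technical overview}

Call a pair $(s,t)$ with $X_s=Y_t$ a \emph{coincidence} of the runs $X$ and $Y$. The sum of $1/w(Y_t)$ over all coincidences has mean $\tau^2/W$. This is the estimator of Ben-Hamou, Oliveira and Peres \cite{BOP}. Its weakness is that coincidences come in clusters of very different sizes. For example, take $n\ge\tau^2$ unit weights. Let half of the states be absorbing, and let the others jump uniformly among themselves. Then $\tau/\sqrt\rho=\Theta(\sqrt n)$. However, half of the mean comes from clusters of size $\tau^2$, and seeing one of them costs $\Theta(\tau\sqrt n)$. We have to discount such clusters without losing the exact relation to $W$.

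An adaptive algorithm can do this with Kac's formula. As in \cite{BMP}, we first collect a set $S$ and then test new samples against it. The probability that a run visits $S$ equals $w(S)/W$ times the mean return time to $S$, truncated at $\tau$. We measure this mean by walking from states of $S$ until we return. If the mean is small, then many walks are needed but most are short. The total is always $O(\tau/\eps^2)$ steps for constant $\delta$.

A non-adaptive algorithm does not know where the heavy states are or when a walk has returned. We use two ideas in their place. The first is that at a coincidence $(s,t)$, the future of $X$ has the same law as the future of $Y$. So we may accept or reject the coincidence by any rule that sees only the past of $Y$ and the future of $X$. The effect of the rule can then be measured on $Y$ alone.

Such a rule cannot simply accept the first coincidence of each cluster. If $X$ and $Y$ travel along the same path, the other coincidences are invisible to it. The second idea is therefore to attach side walks, which we call scouts, to $Y$ at all dyadic scales. We reject a coincidence if an earlier scout has $\lambda$ coincidences with the future of $X$. Each scout is exchangeable with a block of $Y$, so $Y$ rarely gets ahead of all its scouts. This keeps the accepted clusters at size $O(\lambda\log\tau)$ on every chain. The main work is to show that for some $\lambda$ enough coincidences are accepted, and that the measurement on $Y$ is not dominated by rare events.

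For the lower bound, we compare an instance with two disjoint copies of it. The two look the same until different trees of the query forest meet. A first-entrance argument shows that no tree is much better than a run, per unit of cost, at visiting a set.

\section{Related works}

Sum estimation from independent weighted samples goes back to Motwani, Panigrahy and Xu \cite{MPX}. Beretta and T\v{e}tek \cite{BT} proved that the worst-case complexity is $\Theta(\sqrt n/\eps)$ when $n$ is known. Bounds in terms of $1/\norm p_2$ appear in \cite{BPP} and \cite{BMP}. Fan and Shin \cite{FanShin} give an instance sensitive analysis of moment estimation. Adar \cite{Adar} gives an instance optimal estimator of $\norm p_2^2$ from unweighted samples. His bound has the same form as the first bound of Theorem \ref{thm:adaptive} at $\tau=1$.

For random walks, \cite{KLS,KMV,BPP} count collisions among nearly independent samples. The bound of \cite{BPP} is nearly tight in the worst case as a function of $\tau$ and $\norm p_2$. In their model the chain is reversible and weights are computed by detailed balance, so Corollary \ref{cor:mix} also applies to their problem of estimating a stationary probability. Ben-Hamou, Oliveira and Peres \cite{BOP} count all intersections of lazy walks on a graph. They estimate the number $m$ of edges in $O(t_{\rm rel}^{3/4}\sqrt{m/d})$ steps, where $t_{\rm rel}$ is the relaxation time and $d$ is the minimum degree. They show that this is worst-case optimal and that it also bounds the intersection time. Their algorithms need no forks. Ours use forks, apply to all chains, and come with a lower bound on each instance.

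Intersection times were studied by Peres, Sauerwald, Sousi and Stauffer \cite{PSSS}. Our use of level sets in Lemma \ref{lem:three} and of good times in Lemma \ref{lem:signal} is in the spirit of their arguments. It is known \cite{FS,LPS} that a suitably weighted count of coincidences captures the intersection probability up to constants. Those weights depend on $P$, which our algorithms do not know. Forking walks are the tree-indexed chains of Benjamini and Peres \cite{BP}. Lee, Ozdaglar and Shah \cite{LOS} estimate the stationary probability of one state from truncated return times.

Instance optimality has also been studied for block sampling \cite{NRTT} and for personalized PageRank \cite{BJTWY}. The proof of Theorem \ref{thm:noopt} follows the guess-and-verify pattern described in \cite[Claim 1.8]{NRTT}.

\section{Preliminaries}

We write $X_{[s,t]}=(X_s,\dots,X_t)$. For $S\subseteq A$, let $f_s(S)$ be the probability that a run first visits $S$ at time $s$. Thus $h(S)=\sum_{s\le\tau}f_s(S)$.

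\begin{fact}\label{fact:first}
The sequence $f_s(S)$ is non-increasing. In particular, $f_\tau(S)\le h(S)/\tau$.
\end{fact}
\begin{proof}
By stationarity, $f_{s+1}(S)\le\Pr[X_2,\dots,X_s\notin S,\ X_{s+1}\in S]=f_s(S)$.
\end{proof}

\begin{lem}(Stopping rule \cite{DKLR})\label{lem:stop}
There is an absolute constant $C$ for which the following holds. Let $\eps,\delta\in(0,1)$ and $r\ge C\eps^{-2}\ln(2/\delta)$. Draw i.i.d.\ variables in $[0,1]$ with mean $\mu>0$ until their sum reaches $r$. If this takes $N$ draws, then $r/N$ is an $(\eps,\delta)$-estimate of $\mu$.
\end{lem}

The next lemma extends the inequality $\norm p_3^3\le\norm p_2^3$ to runs.

\begin{lem}\label{lem:three}
We have $\EE[h(X)^2]\le8\rho^{3/2}$. Equivalently, $\chi\le8/\sqrt\rho$.
\end{lem}
\begin{proof}
Let $X,X',Y$ be independent runs. Let $u$ and $u'$ be the first times at which $Y$ visits $X$ and $X'$. By symmetry,
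\[
\EE[h(Y)^2]=\Pr[u\le\tau,\ u'\le\tau]\le2\Pr[u\le u'\le\tau].
\]
Let $\varphi(y)$ be the probability that a walk with $\tau$ states started at $y$ meets an independent run. Put $H_\theta=\{y:\varphi(y)\ge\theta\}$. The Markov property of $Y$ at time $u$ gives
\[
\Pr[u\le u'\le\tau]\le\EE[\one_{u\le\tau}\,\varphi(Y_u)]=\int_0^1\Pr[u\le\tau,\ Y_u\in H_\theta]\,d\theta.
\]
A stationary walk with $2\tau$ states meets an independent run with probability at most $2\rho$. By stopping it at $H_\theta$, we see that this probability is at least $\theta\, h(H_\theta)$. Hence $h(H_\theta)\le2\rho/\theta$.

The event in the integral implies that $X$ and $Y$ meet. It also implies that both visit the fixed set $H_\theta$. So the integral is at most $\int_0^\infty\min\{\rho,4\rho^2/\theta^2\}\,d\theta=4\rho^{3/2}$.
\end{proof}

\begin{lem}\label{lem:grow}
There is an absolute constant $C_0$ for which the following holds. Let $r\ge1$ and $K\ge C_0(\sqrt{r/\rho}+r\chi)$, and let $S$ be the set of states of $K$ independent runs. With probability at least $3/4$, at least $r$ of $K$ further runs visit $S$.
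\end{lem}
\begin{proof}
We have $\chi\ge1$ and $\chi\rho\le1$. Lemma \ref{lem:three} gives $1/(\chi\rho)\ge\chi/64$. Put $k=\min\{\lfloor K/7020\rfloor,\lceil1/(\chi\rho)\rceil\}$. For large $C_0$ we have $\chi/64\le k\le2/(\chi\rho)$.

Let $S'$ be the set of states of $k$ runs, and let $M$ be the number of these runs met by one more run. Then $\EE M=k\rho$ and $\EE M^2\le k\rho+k^2\chi\rho^2\le3k\rho$. Thus $\EE[h(S')]=\Pr[M\ge1]\ge k\rho/3$. Since $h$ is subadditive,
\[
\EE[h(S')^2]\le k\chi\rho^2+k^2\rho^2\le65k^2\rho^2.
\]
By the Paley--Zygmund inequality, $h(S')\ge k\rho/6$ with probability at least $1/2340$.

The set $S$ contains $7020$ independent copies of $S'$. So $h(S)\ge k\rho/6$ except with probability $e^{-3}<1/20$. In that case $Kh(S)\ge20r$ if $C_0$ is large. Chebyshev's inequality then shows that fewer than $r$ runs visit $S$ with probability at most $1/5$.
\end{proof}

\section{Adaptive Algorithm for Sum Estimation}

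A \emph{probe} of a set $S$ of visited states works as follows. Choose $a\in S$ with probability $w(a)/w(S)$, where $w(S)=\sum_{a\in S}w(a)$. Walk from $a$ until the walk returns to $S$ or has made $\tau$ steps. The value of the probe is the number of steps divided by $\tau$. Let $v(S)$ be its mean. We use a truncated form of Kac's formula \cite{Kac}.

\begin{lem}\label{lem:kac}
For every nonempty $S\subseteq A$, we have $W=\tau\,w(S)\,v(S)/h(S)$.
\end{lem}
\begin{proof}
Let $\sigma\ge1$ be the return time to $S$. Splitting according to the last visit of a run to $S$ gives
\[
h(S)=\sum_{t=1}^{\tau}\sum_{a\in S}p(a)\Pr\nolimits_a[\sigma>\tau-t]=\sum_{a\in S}\frac{w(a)}{W}\,\EE_a[\min\{\sigma,\tau\}].\qedhere
\]
\end{proof}

\begin{algorithm}[htbp]
\caption{Adaptive Sum Estimation}\label{alg:adaptive}
\begin{algorithmic}[1]
\State Let $r$ be the least integer allowed by Lemma \ref{lem:stop} for parameters $(\eps/4,\delta/2)$.
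\For{$K=1,2,4,\dots$}
\State Let $S$ be the set of states of $K$ new runs.
\State Draw $K$ more runs. If at least $r$ of them visit $S$, leave the loop.
\EndFor
\State Estimate $h(S)$ by $\hat h$, using the stopping rule on new runs.\label{line:h}
\State Estimate $v(S)$ by $\hat v$, using the stopping rule on probes of $S$.
\State \Return $\tau\,w(S)\,\hat v/\hat h$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:adaptive}]
Condition on the final set $S$ in Algorithm \ref{alg:adaptive}. With probability at least $1-\delta$, both $\hat h$ and $\hat v$ have relative error at most $\eps/4$. By Lemma \ref{lem:kac}, the output then lies in $(1\pm\eps)W$.

The values of the probes sum to at most $r+1$, so the probes use at most $(r+1)\tau$ steps. Now suppose that round $K$ is reached and builds the set $S$. By Markov's inequality, we leave the loop with probability at most $Kh(S)/r$. If we do, line \ref{line:h} uses $r/h(S)$ runs in expectation. So the expected number of runs is at most $\sum_K3K\Pr[\text{round $K$ is reached}]$.

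By Lemma \ref{lem:grow}, every round with $K\ge C_0(\sqrt{r/\rho}+r\chi)$ ends the loop with probability at least $3/4$. The sum is therefore $O(\sqrt{r/\rho}+r\chi)$. Each run costs less than $2\tau$, which proves the first bound. The second follows from Lemma \ref{lem:three}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mix}]
Use Algorithm \ref{alg:adaptive} with $\delta=1/10$. Replace its $j$th fresh query by $\tau\lceil\log_2(20j^2)\rceil$ steps from the starting state. The resulting state is within total variation distance $1/(20j^2)$ of $p$. So the simulation can be coupled with the original algorithm except with probability $1/10$. By Markov's inequality, the original algorithm has cost $O(\tau M)$ except with probability $1/10$. In that case it makes $O(M)$ fresh queries, and the claim follows.
\end{proof}

\section{Non-Adaptive Algorithm for Sum Estimation}

In this section we prove Theorem \ref{thm:main}. We may assume that $\tau=2^L$ with $L\ge1$. Rounding $\tau$ up in this way at most doubles it, and it cannot decrease $\rho$. For sequences of states $\alpha$ and $\gamma$, let $N(\alpha,\gamma)=|\{(i,j):\alpha_i=\gamma_j\}|$.

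\subsection{Combs and accepted coincidences}

For $1\le a<\tau$, let $\ell(a)$ be the largest power of two dividing $a$. Define the \emph{block} $J_a=\{a+1,\dots,a+\ell(a)\}\subseteq\{1,\dots,\tau\}$. There are $L$ block lengths, and blocks of the same length are disjoint. For $u\ge1$, the interval $\{u+1,\dots,\tau\}$ is a disjoint union of at most $L$ blocks $J_a$ with $a\ge u$. To see this, iterate $a\mapsto a+\ell(a)$ from $u$, and note that $\ell$ at least doubles each time.

A \emph{comb} consists of a stationary walk $Y_1,\dots,Y_{2\tau}$, called the \emph{spine}, together with \emph{scouts}. At each time $a<\tau$ we launch $2L$ scouts. Each is an independent walk of $\ell(a)$ steps from $Y_a$, and we identify it with its sequence of $\ell(a)$ new states. The scouts use $L^2\tau$ steps in total, so a comb costs $O(L^2\tau)$.

Let $\F_t$ be generated by $Y_{[1,t]}$ and the scouts launched at times $a<t$. Given $\F_t$, the spine continues as a walk from $Y_t$. Given $\F_a$, the part $Y_{J_a}$ of the spine and the $2L$ scouts launched at $a$ are i.i.d.

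Fix an integer threshold $\lambda\ge2$. For $t\le\tau$ and a sequence $\gamma$ that starts at $Y_t$, define
\[
\Phi_t(\gamma)=\one\big[N(\alpha,\gamma)<\lambda\text{ for }\alpha=Y_{[1,t]}\text{ and for every scout $\alpha$ launched before time }t\big].
\]
The function $\Phi_t$ is determined by $\F_t$. Let $X$ be a run independent of the comb. A coincidence $X_s=Y_t$ with $s,t\le\tau$ is \emph{accepted} if $\Phi_t(X_{[s,\tau]})=1$. Let $N^*$ be the number of accepted coincidences.

\begin{lem}\label{lem:scouts}
We have $\EE[N^*\mid X]\le5L\lambda\,h(X)$ and $\EE[(N^*)^2]\le50L^2\lambda^2\rho$.
\end{lem}
\begin{proof}
Fix $X$. Let $c_t$ be the number of accepted coincidences at spine time $t$, and put $c_{>u}=\sum_{t>u}c_t$. The value $c_t$ is determined by $\F_t$. Also $c_t<\lambda$, because the smallest accepted $s$ satisfies $c_t\le N(Y_{[1,t]},X_{[s,\tau]})<\lambda$.

For a sequence $\alpha$, let $V(\alpha)$ be the largest $s$ with $N(\alpha,X_{[s,\tau]})\ge\lambda$, or $0$ if there is none. Call the block $J_a$ \emph{leading} if $V(Y_{J_a})>V(\alpha)$ for all scouts $\alpha$ launched at $a$. Given $\F_a$, this has probability at most $1/(2L+1)$, by exchangeability.

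Suppose that $J_a$ is not leading, so that some scout $\alpha$ launched at $a$ has $V(\alpha)\ge V(Y_{J_a})$. Every accepted $(s,t)$ with $t\in J_a$ then has $s>V(\alpha)\ge V(Y_{J_a})$. By the definition of $V(Y_{J_a})$, there are fewer than $\lambda$ such pairs. A union bound over at most $L$ blocks gives
\[
\Pr[c_{>u}\ge L\lambda\mid\F_u]\le1/2\qquad(1\le u\le\tau).
\]

Let $x^*$ be the maximum of $\EE[c_{>u}\mid\F_u]$ over all $u\ge1$ and all histories. Given $u$, let $u'$ be the first time at which $c_{u+1}+\dots+c_{u'}\ge L\lambda$. Then $c_{>u}\le(L+1)\lambda+\one_{u'\le\tau}\,c_{>u'}$. Therefore $x^*\le(L+1)\lambda+x^*/2$, and
\begin{equation}\label{eq:remaining}
\EE[c_t+c_{>t}\mid\F_t]\le\lambda+2(L+1)\lambda\le5L\lambda.
\end{equation}
Applying \eqref{eq:remaining} at the first time the spine visits $X$ proves the first claim. For the second, use $(N^*)^2\le2\sum_tc_t(c_t+c_{>t})$. By \eqref{eq:remaining}, $\EE[(N^*)^2\mid X]\le10L\lambda\,\EE[N^*\mid X]$. Now average over $X$.
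\end{proof}

\subsection{An exact identity for $W$}

We define a statistic $G$ of one comb, and a statistic $Z$ of a comb and a run. For an endpoint $e\in\{1,\dots,2\tau\}$, let $\mathcal T_e=\{t:1\le t\le\tau,\ e-\tau<t\le e\}$. Put
\[
G^e_t=\sum_{u\in\mathcal T_e,\ u\le t}w(Y_u)\,\Phi_u(Y_{[u,e]}),\qquad G^e=G^e_\tau.
\]
Let $G=G^e$ for an independent, uniformly random $e$.

Fix a cap $\beta>0$. For $t\in\mathcal T_e$, the increment $\min\{G^e_t,\beta\}-\min\{G^e_{t-1},\beta\}$ can be computed from the data in $\F_t$ and the sequence $Y_{[t,e]}$. We write it as $z_t(Y_{[t,e]})$. This defines $z_t(\gamma)$ for every sequence $\gamma$ of at most $\tau$ states that starts at $Y_t$: compute the increment as if the spine continued along $\gamma$, with $e=t+|\gamma|-1$. The function $z_t$ is determined by $\F_t$, and $0\le z_t(\gamma)\le w(Y_t)\Phi_t(\gamma)$. Define
\[
Z=\sum_{s,t\le\tau:\ X_s=Y_t}\frac{z_t(X_{[s,\tau]})}{w(Y_t)},\qquad
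\mu_\lambda(\beta)=\EE Z,\qquad g_\lambda(\beta)=\EE\min\{G/\beta,1\}.
\]
Note that $0\le Z\le N^*$. Both $G$ and $Z$ can be computed from weights and equality tests.

\begin{lem}\label{lem:identity}
We have $\mu_\lambda(\beta)=\frac{2\tau}{W}\,\EE\min\{G,\beta\}$. If $g_\lambda(\beta)>0$, then
\[
\EE\big[\EE[Z\mid\mathrm{comb}]^2\big]\le2\mu_\lambda(\beta)^2/g_\lambda(\beta).
\]
\end{lem}
\begin{proof}
Put $\zeta_t=\sum_{e=t}^{t+\tau-1}z_t(Y_{[t,e]})$ and $\bar\zeta_t=\EE[\zeta_t\mid\F_t]$. The increments telescope, so
\[
\sum_{t\le\tau}\zeta_t=\sum_{e\le2\tau}\min\{G^e,\beta\}\le2\tau\beta.
\]
Fix the comb. The event $X_s=Y_t$ has probability $w(Y_t)/W$. Given this event, $X_{[s,\tau]}$ is a walk from $Y_t$ with $\tau-s+1$ states. This is also the law of $Y_{[t,t+\tau-s]}$ given $\F_t$. Summing over $s$ and $t$ gives $\EE[Z\mid\mathrm{comb}]=\frac1W\sum_t\bar\zeta_t$. Taking expectations proves the first claim.

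Since $\bar\zeta_t$ is determined by $\F_u$ for $u\ge t$, we have
\[
\EE\Big(\sum_t\bar\zeta_t\Big)^2\le2\sum_t\EE\Big[\bar\zeta_t\sum_{u\ge t}\bar\zeta_u\Big]
=2\sum_t\EE\Big[\bar\zeta_t\sum_{u\ge t}\zeta_u\Big]\le4\tau\beta\,W\mu_\lambda(\beta).
\]
Divide by $W^2$ and use $\mu_\lambda(\beta)=2\tau\beta g_\lambda(\beta)/W$.
\end{proof}

\subsection{A threshold that accepts enough}

Set
\[
\Lambda=6L^2,\quad k=\Big\lceil\sqrt{L/\log_2\Lambda}\,\Big\rceil,\quad R=2^{\lceil(2L+1)/k\rceil},\quad D=\Lambda^k,\quad\Gamma=2^{10}LD^3R.
\]
Then $R^k>\tau^2$ and $\log\Gamma=O(\sqrt{L\log(2L)})$.

\begin{lem}\label{lem:signal}
For every instance there are $\lambda\in\{R,R^2,\dots,R^k\}$ and $b>0$ such that
\[
\mu_\lambda(b)\ge\lambda\rho/\Gamma\qquad\text{and}\qquad g_\lambda(b)\ge\sqrt\rho/\Gamma.
\]
\end{lem}
\begin{proof}
\emph{Step 1: choosing $\lambda$.} Let $N=N(Y_{[1,\tau]},X)$ and $q_j=\Pr[N\ge R^j]$. Then $q_0=\rho$ and $q_k=0$. Take the least $j\ge1$ with $q_j\le q_{j-1}/\Lambda$, and set $\lambda=R^j$. By minimality, $q_{j-1}\ge\rho/\Lambda^{k-1}\ge2\rho/D$.

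Let $\mathcal Q$ be the event that $N<\lambda$ and that $N(\alpha,X)<\lambda$ for every scout $\alpha$. On $\mathcal Q$ all coincidences are accepted. We bound the probability that $\mathcal Q$ fails by a standard comparison of tangent sequences (see \cite{dlPG}), which we give in full.

Fix a block length. For a block $J_a$ of this length, let $\mathcal E_a$ be the event that $N(Y_J,X)<\lambda$ for all earlier blocks $J$ of this length. This event is determined by $X$ and $\F_a$, and it holds whenever $N<\lambda$. Given $X$ and $\F_a$, each scout launched at $a$ has the law of $Y_{J_a}$. So the probability that $N<\lambda$ while some scout of this length has $N(\alpha,X)\ge\lambda$ is at most
\[
2L\sum_a\Pr[\mathcal E_a,\ N(Y_{J_a},X)\ge\lambda]\le2Lq_j.
\]
The inequality holds because the events in the sum are disjoint and each implies $N\ge\lambda$. Summing over the $L$ lengths gives $\Pr[\mathcal Q^c]\le(1+2L^2)q_j\le q_{j-1}/2$. Hence
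\begin{equation}\label{eq:quiet}
\Pr[\mathcal Q,\ N\ge\lambda/R]\ge q_{j-1}/2\ge\rho/D.
\end{equation}

\emph{Step 2: removing times at which acceptance is unlikely.} For $t,l\le\tau$, put $\theta_{t,l}=\EE[\Phi_t(Y_{[t,t+l-1]})\mid\F_t]$. Let $\kappa=1/(4LD)$. Call $t$ \emph{good} if $\sum_{l\le\tau}\theta_{t,l}\ge\kappa\tau$, and \emph{bad} otherwise. This is determined by $\F_t$. Since $\theta_{t,l}$ is non-increasing in $l$, a bad time has $\theta_{t,l}\le\kappa\tau/l$ for all $l$.

Fix the comb and let $B=\{Y_t:t\text{ is bad}\}$. Suppose that $X$ first visits $B$ at time $s$, and let $t$ be the first bad time with $Y_t=X_s$. The event $\mathcal Q$ requires $\Phi_t(X_{[s,\tau]})=1$. Given $X_{[1,s]}$, this has probability $\theta_{t,\tau-s+1}$. Thus
\[
\Pr[\mathcal Q,\ X\text{ visits }B\mid\mathrm{comb}]\le\sum_{s=1}^\tau f_s(B)\frac{\kappa\tau}{\tau-s+1}
\le\kappa\,h(B)\sum_{l=1}^\tau\frac1l\le2L\kappa\,h(Y_{[1,\tau]}).
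\]
The middle step is Chebyshev's sum inequality: $f_s(B)$ is non-increasing by Fact \ref{fact:first}, and the other factor is increasing. The right side has mean $\rho/(2D)$. Let $N'$ be the number of coincidences at good times. By \eqref{eq:quiet},
\begin{equation}\label{eq:good}
\Pr[N'\ge\lambda/R]\ge\rho/(2D).
\end{equation}

\emph{Step 3: choosing $b$.} Let $U=\sum_{t\text{ good}}w(Y_t)$ and $H=h(Y_{[1,\tau]})$. Put $\eta=32D\sqrt\rho$ and $b=\eta\lambda W/(R\tau)$. Since $\EE[N'\mid\mathrm{comb}]=\tau U/W$, Markov's inequality gives
\[
\Pr[N'\ge\lambda/R\mid\mathrm{comb}]\le\min\{H,\eta U/b\}\le\eta\min\{U/b,1\}+H\one_{H>\eta}.
\]
By Lemma \ref{lem:three}, $\EE[H\one_{H>\eta}]\le8\rho^{3/2}/\eta=\rho/(4D)$. Together with \eqref{eq:good}, this yields
\begin{equation}\label{eq:U}
\EE\min\{U/b,1\}\ge\rho/(4D\eta).
\end{equation}

It remains to pass from $U$ to $G$. Let $U_t$ be the part of the sum $U$ up to time $t$, and let $\Delta_t=\min\{U_t,b\}-\min\{U_{t-1},b\}$. Then $\Delta_t$ is determined by $\F_t$, is at most $w(Y_t)$, and vanishes at bad times. Also $\sum_t\Delta_t=\min\{U,b\}$. It follows that for every $e$,
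\[
\min\{G^e,b\}\ge\sum_{t\in\mathcal T_e}\Delta_t\,\Phi_t(Y_{[t,e]}).
\]
Averaging over $e$ and conditioning each term on $\F_t$, we get
\[
\EE\min\{G,b\}\ge\frac1{2\tau}\sum_t\EE\Big[\Delta_t\sum_{l\le\tau}\theta_{t,l}\Big]\ge\frac\kappa2\,\EE\min\{U,b\}.
\]
Now \eqref{eq:U} and Lemma \ref{lem:identity} give
\[
g_\lambda(b)\ge\frac{\rho}{32LD^2\eta}=\frac{\sqrt\rho}{2^{10}LD^3},\qquad
\mu_\lambda(b)=\frac{2\eta\lambda}{R}\,g_\lambda(b)\ge\frac{\lambda\rho}{16LD^2R}.\qedhere
\]
\end{proof}

\subsection{The algorithm}

Algorithm \ref{alg:comb} learns the scale of $\rho$, the caps and the threshold from the samples. Its query sequence is an endless list of independent combs. Whenever it needs a run, it takes the first $\tau$ spine states of a new comb. The answers affect only how many combs are used, so the algorithm is non-adaptive.

\begin{algorithm}[htbp]
\caption{Non-Adaptive Sum Estimation ($C_1$ is a large absolute constant)}\label{alg:comb}
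\begin{algorithmic}[1]
\For{$m=1,2,4,\dots$}
\State Draw two groups of $m$ new runs. If the groups share a state, leave the loop.
\EndFor
\State Draw $K_1=800\Gamma m$ new combs.
\For{$\lambda\in\{R,R^2,\dots,R^k\}$}
\State Let $\beta_\lambda$ be the sum of $G$ over these combs. Discard $\lambda$ if $\beta_\lambda=0$.
\EndFor
\State Draw $K=\lceil C_1k^2L^2\Gamma^2m/\eps^2\rceil$ new combs and $K$ new runs.
\For{each remaining $\lambda$, with cap $\beta_\lambda$}
\State Let $\bar G_\lambda$ be the average of $\min\{G,\beta_\lambda\}$ over the $K$ combs.
\State Let $\bar Z_\lambda$ be the average of $Z$ over the $K^2$ pairs of a comb and a run.
\EndFor
\State Choose the remaining $\lambda$ that maximizes $\bar Z_\lambda/\lambda$.
\State \Return $2\tau\bar G_\lambda/\bar Z_\lambda$, or $0$ if this is undefined
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:main}]
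We show that Algorithm \ref{alg:comb} is an $(\eps,1/3)$-estimator. The median of $O(\ln(2/\delta))$ independent executions is then an $(\eps,\delta)$-estimate. These executions can read consecutive parts of the same list of combs.

\emph{The value of $m$.} Two groups of $m$ runs share a state with probability at most $m^2\rho$. Summing over powers of two shows that the final value satisfies $m\ge1/(10\sqrt\rho)$, except with probability $1/75$. We condition on such a value.

\emph{The caps.} For every $\lambda$ and $x>0$, subadditivity gives
\[
\Pr[\beta_\lambda\ge x]\le\EE\min\{\beta_\lambda/x,1\}\le K_1g_\lambda(x).
\]
The function $g_\lambda$ is continuous and non-increasing. So the set of $x>0$ with $g_\lambda(x)<1/(20kK_1)$ is an open ray. Letting $x$ decrease to its endpoint shows that $\beta_\lambda$ lies in this ray with probability at most $1/(20k)$. Hence, except with probability $1/20$,
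\begin{equation}\label{eq:cap}
g_\lambda(\beta_\lambda)\ge\frac1{20kK_1}\quad\text{for every remaining }\lambda.
\end{equation}

Let $\lambda^*$ and $b$ be given by Lemma \ref{lem:signal}. At threshold $\lambda^*$, the sum of $\min\{G/b,1\}$ over the $K_1$ combs has mean at least $K_1\sqrt\rho/\Gamma\ge80$. Its variance is at most its mean. So the sum is at least $1$, and hence $\beta_{\lambda^*}\ge b$, except with probability $1/20$. By Lemma \ref{lem:identity}, $\mu_{\lambda^*}$ is non-decreasing, and therefore
\begin{equation}\label{eq:star}
\mu_{\lambda^*}(\beta_{\lambda^*})\ge\lambda^*\rho/\Gamma.
\end{equation}
We condition on caps that satisfy \eqref{eq:cap} and \eqref{eq:star}, and write $\mu_\lambda$ and $g_\lambda$ for the values at $\beta_\lambda$.

\emph{Concentration.} Two terms of $\bar Z_\lambda$ are independent unless they share a comb or a run. Using $Z\le N^*$ and Lemmas \ref{lem:three}, \ref{lem:scouts} and \ref{lem:identity}, we obtain
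\begin{align*}
\var[\bar Z_\lambda]&\le\frac{\EE Z^2}{K^2}+\frac{\EE[\EE[Z\mid X]^2]}{K}+\frac{\EE[\EE[Z\mid\mathrm{comb}]^2]}{K}\\
&\le(L\lambda\rho)^2\left(\frac{50}{K^2\rho}+\frac{200}{K\sqrt\rho}\right)+\frac{2\mu_\lambda^2}{Kg_\lambda}.
\end{align*}
Since $\min\{G,\beta_\lambda\}\le\beta_\lambda$, we also have $\var[\bar G_\lambda]\le(\EE\bar G_\lambda)^2/(Kg_\lambda)$. The choice of $K$ ensures that
\[
K\sqrt\rho\ge\frac{C_1k^2L^2\Gamma^2}{10\eps^2},\qquad Kg_\lambda\ge\frac{C_1k}{16000\eps^2}.
\]
Apply Chebyshev's inequality and a union bound over at most $k$ thresholds. If $C_1$ is large, then except with probability $1/20$, every remaining $\lambda$ satisfies
\begin{equation}\label{eq:conc}
|\bar Z_\lambda-\mu_\lambda|\le\frac\eps{20}\Big(\mu_\lambda+\frac{\lambda\rho}\Gamma\Big),\qquad
|\bar G_\lambda-\EE\bar G_\lambda|\le\frac\eps{20}\,\EE\bar G_\lambda.
\end{equation}

\emph{The output.} By \eqref{eq:star} and \eqref{eq:conc}, $\bar Z_{\lambda^*}/\lambda^*\ge0.9\rho/\Gamma$. The chosen $\lambda$ therefore satisfies $0.9\rho/\Gamma\le1.05\mu_\lambda/\lambda+0.05\rho/\Gamma$, which implies $\lambda\rho/\Gamma\le2\mu_\lambda$. So $\bar Z_\lambda$ has relative error at most $3\eps/20$. Lemma \ref{lem:identity} says that $2\tau\,\EE\bar G_\lambda/\mu_\lambda=W$. Hence the output lies in $(1\pm\eps)W$. The total failure probability is at most $1/75+3/20<1/3$.

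\emph{The cost.} Lemma \ref{lem:grow} with $r=1$, together with Lemma \ref{lem:three}, gives $\EE m=O(1/\sqrt\rho)$. The algorithm uses $O(K)$ combs, each of cost $O(L^2\tau)$. Its expected cost is thus $O(k^2L^4\Gamma^2\,\tau/(\eps^2\sqrt\rho))$. Finally, $k^2L^4\Gamma^2=\exp(O(\sqrt{L\log(2L)}))$.
\end{proof}

\section{Lower Bounds for Sum Estimation}

We now return to arbitrary $\tau$. A tree with $j$ nodes costs $\tau+j-1$.

\begin{lem}\label{lem:tree}
A tree of fixed shape and cost $c$ visits a set $S$ with probability at most $(c/\tau)h(S)$. Two independent trees of fixed shapes and costs $c,c'$ share a state with probability at most $cc'\rho/\tau^2$.
\end{lem}
\begin{proof}
Add a path above the root so that the root becomes the last node of a run. By stationarity, this does not change the law of the tree. The run visits $S$ with probability $h(S)$. If the run avoids $S$ and the tree does not, take a node of least depth whose state is in $S$. It is not the root, and its $\tau-1$ nearest ancestors have states outside $S$. For a given node, this event has probability $f_\tau(S)\le h(S)/\tau$. There are $c-\tau$ non-root nodes, which proves the first claim.

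For the second claim, let $S$ be the set of states of the first tree. The second tree visits $S$ with probability at most $(c'/\tau)\EE[h(S)]$. Now $\EE[h(S)]$ is the probability that the first tree visits an independent run $X$. This is at most $(c/\tau)\EE[h(X)]=c\rho/\tau$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lb}]
Given $I=(A,w,P)$, let $I'$ have state space $A\times\{0,1\}$. The state $(a,i)$ has weight $w(a)$, and the chain moves $a$ according to $P$ while keeping $i$. The total weight is $2W$. Since $\eps<1/3$, no output is correct for both $I$ and $I'$.

Put $j=\lfloor\log_2\frac1{3\delta}\rfloor\ge0$ and $B=\frac\tau2\sqrt{(j+1)/\rho}$. Consider the longest prefix of the query sequence whose cost is at most $B$. Its forest does not depend on the answers. Let $M$ be the number of pairs of trees in this forest that share a state on $I$. By Lemma \ref{lem:tree}, $\EE M\le B^2\rho/(2\tau^2)=(j+1)/8$. Thus $\Pr[M>j]\le1/8$.

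We obtain an execution on $I'$ from an execution on $I$ by giving each tree an independent uniform bit. With probability at least $2^{-M}$, all pairs of trees that share a state get equal bits. In that case the algorithm sees the same answers on both instances.

Let $\mathcal E$ be the event that $M\le j$ and that the algorithm answers correctly on $I$ within cost $B$. The failure probability on $I'$ is at least $2^{-j}\Pr[\mathcal E]$. So $\Pr[\mathcal E]\le2^j\delta\le1/3$. On $I$ we conclude that
\[
\Pr[\text{cost}\le B]\le\Pr[\mathcal E]+\delta+\Pr[M>j]\le19/24.
\]
The expected cost is therefore at least $5B/24$.
\end{proof}

\begin{rem}
The chain in $I'$ is reducible, but this is not essential. Let each step flip the bit with a probability that tends to $0$. The bound is unchanged, and the new chain is irreducible (or reversible) whenever $P$ is. So the bound also holds for algorithms that need to be correct only on such chains.

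The bound also survives the promise that $P(a,b)\ge p(b)/\tau$ for all $a,b$, which forces mixing time $O(\tau)$. Write $P$ as a chain that restarts from $p$ with probability $1/\tau$ and otherwise follows a matrix $Q$ with $pQ=p$. In $I'$, redraw the bit at each restart, so that $I'$ satisfies the promise. Cutting the forest at restarts gives independent trees of the chain $Q$. Their total cost is at most $41B$ with probability at least $39/40$. Two runs have no restart with probability at least $e^{-2}$, so the value of $\rho$ for $Q$ is at most $e^2$ times that for $P$. The proof then goes through with $B$ divided by $41e$.
\end{rem}

\subsection{Lower bound without forks}

\begin{proof}[Proof of Theorem \ref{thm:forks}]
Fix $\tau$ and let $n=4m\to\infty$. The instance $I$ has $n$ unit weights, and every step goes to a uniform state. Thus $\rho=(1-o(1))\tau^2/n$.

The instance $I'$ has unit weights on $\{0,1\}\times\mathbb Z_m$, so its total weight is $n/2$. We call the first coordinate the type. Each step flips the type with probability $1/(2\tau)$. If the type was $1$ and stays $1$, the second coordinate increases by $1$. Otherwise it is redrawn uniformly. The uniform distribution is stationary for this chain.

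Let $B=\sqrt{\tau n}/10$. Fix the random bits of the algorithm, and cut it off before its cost exceeds $B$. A transcript consists of at most $B/\tau$ paths with $M\le B$ nodes in total, together with the list of pairs of nodes that have equal states. Call it \emph{typical} if it has $j\le\log_2n$ pairs, and the $2j$ nodes in them are distinct and at mutual distance at least $n^{1/4}$. Nodes on different paths are at infinite distance.

On $I$, the transcript is typical with probability $1-o(1)$. Indeed, each new state is uniform and independent of the past, so the expected number of pairs is at most $B^2/n=O(\tau)$. While there are at most $\log_2n$ pairs, only $O(n^{1/4}\log n)$ nodes are within distance $n^{1/4}$ of a paired node or of the newest node. The distance condition can fail only if a new node collides with one of these, or if a node created close to a paired node collides with some earlier node. These events have total probability $O(Bn^{-3/4}\log n)=o(1)$.

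Let $\omega$ be a typical transcript. Its probability on $I$ is
\[
\frac{n(n-1)\cdots(n-M+j+1)}{n^M}=(1+o(1))\,n^{-j}e^{-M^2/(2n)}.
\]
Its probability on $I'$ is the probability that the fixed forest of $\omega$ produces exactly the pairs of $\omega$. We first reveal the types. All paired nodes have type $0$ with probability $(1+o(1))4^{-j}$, since they are far apart. Let $M_0$ be the number of nodes of type $0$. Revealing the types in order changes the conditional mean of $M_0$ by at most $\tau$ per node. By the Azuma and Chernoff inequalities, except with probability $n^{-\omega(1)}$, we have $|M_0-M/2|\le n^{1/3}$ and there are at most $B/\tau$ flips. Since $4^{-j}\ge n^{-2}$, all these conditions hold together with probability $(1+o(1))4^{-j}$.

Condition on such types. The nodes of type $0$ have independent uniform second coordinates. They form exactly the required pairs with probability
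\[
(1+o(1))\,m^{-j}e^{-M_0^2/(2m)}=(1+o(1))\,m^{-j}e^{-M^2/(2n)}.
\]
Independently, the nodes of type $1$ form at most $2B/\tau$ intervals of $\mathbb Z_m$ with independent uniform starting points. Intervals of lengths $l$ and $l'$ overlap with probability at most $(l+l')/m$. So all these nodes have distinct states with probability at least $1-2B^2/(\tau m)=0.92$.

Hence $\Pr_{I'}[\omega]\ge(0.92-o(1))\Pr_I[\omega]$, uniformly over typical transcripts. An output that is correct on $I$ is wrong on $I'$. Averaging over the random bits gives
\[
1/3\ge(0.92-o(1))\big(\Pr\nolimits_I[\text{cost}\le B]-1/3-o(1)\big).
\]
For large $n$, the cost on $I$ therefore exceeds $B$ with probability at least $1/4$.
\end{proof}

\subsection{No instance optimal adaptive algorithm}

\begin{proof}[Proof of Theorem \ref{thm:noopt}]
Let $n=2^d$ and $A=\{0,1\}^d$. The family has one instance for each injective $w:A\to[1,1+4^{-d}]$. From $x$, the chain \emph{shifts} with probability $1/w(x)$: it deletes the first bit and appends a uniform bit. Otherwise it \emph{holds} at $x$. Shifts carry one unit of weight into and out of every state, so $p$ is stationary.

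\emph{A fast estimator for a given $w$.} This estimator has the table $w$ built in. It \emph{steers} from a node to a string $z$ as follows. It finds the string $x_0$ whose weight in the table equals the weight of the node, and fails if there is none. Let $x_0,x_1,\dots,x_d=z$ be the strings obtained by shifting in the bits of $z$. For $i=1,\dots,d$, it makes $d^4$ step queries at the current node. It moves to a state of weight $w(x_i)$ that has empirical frequency at least $\frac12-\frac1{100d}$, and fails if there is none.

The estimator draws a fresh node with state $o$, and fails if its weight is not in the table. It then performs each of the following tests $20$ times.
\begin{itemize}
\item[(a)] Steer from a new fresh node to the string that the table assigns to $o$. Check that the final state is $o$.
\item[(b)] Steer from $o$ to a uniformly random string.
\end{itemize}
If nothing fails, it outputs $n$. Otherwise it runs Algorithm \ref{alg:adaptive} with parameters $(1/4,1/10)$.

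On the intended instance, Hoeffding's inequality shows that a failure has probability $e^{-\Omega(d^2)}$. Algorithm \ref{alg:adaptive} has expected cost $O(\sqrt n)$ there. So the expected cost is $O(d^5)$.

Now consider an arbitrary instance. The empirical distribution of $d^4$ samples has expected squared $\ell_2$ error at most $d^{-4}$. So with probability $1-o(1)$, every frequency in all $O(d)$ batches is accurate to within $\frac1{100d}$. In that case, steering from a state $x$ to a state $y$ can succeed only if $P^d(x,y)\ge(\frac12-\frac1{50d})^d\ge0.96/n$.

The output $n$ is wrong only if $W>4n/3$ or $W<4n/5$. In the first case, if the weight of $o$ is in the table, then $\sum_xp(x)P^d(x,o)=p(o)\le0.76/n$. By Markov's inequality, a fresh state $x$ satisfies $P^d(x,o)\ge0.96/n$ with probability at most $0.8$. In the second case, fewer than $0.8n$ of the table's values occur as weights, so test (b) succeeds with probability at most $0.8$. The error probability is at most $0.8^{20}+o(1)+1/10<1/3$.

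\emph{No estimator is fast on the whole family.} Draw the weights independently and uniformly from $[1,1+4^{-d}]$. Use the chain above on strings of length $d'$, where $d'$ is $d$ or $d+1$. We compare both cases with one ideal process. In it, each fresh query returns the root of a new infinite binary tree, and each step moves to a uniform child. All vertices are distinct states with independent weights from the same interval.

Map vertices to strings at random. Put a path of $d'$ edges above each root. Give all edges uniform bits, independently except that sibling edges get opposite bits. A vertex maps to the bits on the last $d'$ edges leading to it.

Two distinct vertices have the same image with probability at most $2^{-d'}$. This is clear if they lie in different trees. Suppose they lie in the same tree at equal depths. Then either two corresponding edges are siblings, or all $2d'$ bits are independent. Suppose instead that their depths differ, and compare their bits from oldest to newest. Each comparison involves an edge deeper than all the other edges compared so far, so it gives equality with conditional probability $1/2$.

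The map is independent of the ideal transcript. We can couple the real and ideal processes so that they agree until a hold occurs or two visited vertices have the same image. For $q=\lfloor\sqrt n/10\rfloor$ queries, this has probability at most $q4^{-d}+q^22^{-d}\le0.011$.

An output below $1.4n$ is wrong when $d'=d+1$, and any other output is wrong when $d'=d$. So on the ideal process, an estimator stops within $q$ queries with probability at most $2(1/3+0.011)$. On the real process with $d'=d$, it does so with probability less than $3/4$. The random weights are injective almost surely. Hence the expected cost is at least $q/4$ on some instance of the family.
\end{proof}

\section{Conclusions}

For fixed accuracy $\eps<1/3$ and fixed confidence, the non-adaptive cost of sum estimation from a Markov chain is $\tau/\sqrt\rho$ on every instance, up to a factor $\tau^{o(1)}$. Adaptive algorithms attain $O(\tau/\sqrt\rho)$.

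Several questions remain. We do not know whether the factor $F(\tau)$ can be made constant. Our lower bound does not match the dependence on $\eps$, and in general it does not match the dependence on $\delta$. We do not claim that Corollary \ref{cor:mix} is instance optimal when the only promise is a bound on the mixing time. Finally, the proof of Theorem \ref{thm:forks} uses a non-reversible chain, and we do not know whether forks are needed when the chain is promised to be reversible.

\end{document}
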